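# Pontryagin's Maximum Principle on the Infinite Horizon with State Constraints: Non-Summable Dynamics and an Eigenvector Criterion for Nondegeneracy at Steady States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong local minimizers of infinite horizon control problems with bounded processes, uniformly $C^1$ data, state constraints and a boundary condition at infinity. Tauchnitz proved a maximum principle for such problems when the dynamics, its Jacobian and its nonlinear remainder are summable in time. We prove a weighted maximum principle which needs none of these three hypotheses and returns his theorem for the weight $1$. Under a Slater condition at infinity, the multipliers cannot all be concentrated at infinity.

For steady states we obtain an exact criterion. Suppose that the Jacobian is Hölder continuous in the state and converges sufficiently fast, and that the constraint gradients converge. In dimension $n\ge2$, a maximum principle that is nondegenerate at infinity holds for all time-dependent problems with given limits if and only if the limiting Jacobian has an eigenvector with negative real eigenvalue that points strictly into the constraints.

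**Keywords.** Pontryagin Maximum Principle · Infinite Horizon · State Constraints · Nondegeneracy · Transversality Conditions · Steady States

## 1 Introduction

Halkin [10] showed that the adjoint equation and the maximum condition remain necessary on an unbounded time interval, while the expected transversality conditions may fail. Without state constraints, the missing condition at infinity has been studied in depth (cf. Aseev & Veliov [3], Khlopin [13] and their references).

Fewer results allow state constraints. Brodskii [6] treated weak extrema, and Seierstad [16] included terminal constraints under growth conditions. De Oliveira & Silva [14] obtained transversality conditions of Michel's type, and Pereira & Silva [15] considered terminal costs at infinity. Basco, Cannarsa & Frankowska [5] proved a normal maximum principle under an inward pointing condition. These works use other notions of optimality or other classes of data, and we do not claim to contain them.

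Our starting point is the theorem of Tauchnitz [17, Theorem 2.7] for strong local minimizers. It has two limitations. First, it assumes summable dynamics. For an autonomous problem whose optimal process tends to a steady state, this forces the Jacobian to vanish there. Second, if a state constraint is active at infinity, the theorem may be satisfied by multipliers at $t=\infty$ alone, and then it says nothing about the control. This is the analogue of the degeneracy known on finite horizons [2].

We address both points. Theorem 2.4 measures variations against a weight. It applies to every bounded strong local minimizer with uniformly $C^1$ data, and it is nondegenerate at infinity if some variation is strictly feasible there. At a steady state this becomes an algebraic test, which covers state constraints of any order as well as systems in which the influence of the control dies out. For $n\ge2$, and under the regularity and convergence assumptions of Theorem 2.7, the control-free form of the test is the weakest sufficient condition on the limiting Jacobian and constraint gradients. We know of no earlier criterion of this kind.

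The proof combines known tools: multiple needle variations in the manner of Ioffe & Tikhomirov [12], the Lyapunov–Perron integral equation [8], and the space of functions converging at infinity from [17]. The error of the needle variations is integrated backwards from infinity, an idea related to the relaxation theorem of Ingalls, Sontag & Wang [11]. Testing multipliers against strictly feasible linearized trajectories is familiar from finite horizons [9].

Section 2 states the results, and Section 3 proves the maximum principle. Section 4 constructs weights and derives the theorem of [17] and the steady state test. Section 5 proves sharpness.

## 2 Problem Formulation and the Maximum Principle

The problem under study is

$$J\big(x(\cdot),u(\cdot)\big)=\int_0^\infty\omega(t)f\big(t,x(t),u(t)\big)\,dt\to\inf,\tag{2.1}$$

$$\dot x(t)=\varphi\big(t,x(t),u(t)\big),\tag{2.2}$$

$$h_0\big(x(0)\big)=0,\qquad\lim_{t\to\infty}h_1\big(t,x(t)\big)=0,\tag{2.3}$$

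$$u(t)\in U\subseteq\mathbb R^m,\qquad U\ne\emptyset,\tag{2.4}$$

$$g_j\big(t,x(t)\big)\le0,\qquad t\in\mathbb R_+,\quad j=1,\dots,l.\tag{2.5}$$

Here $\mathbb R_+=[0,\infty)$, $\overline{\mathbb R}_+=[0,\infty]$, $x(t)\in\mathbb R^n$ and $\omega\in L_1(\mathbb R_+,\mathbb R)$. The map $h_i$ takes values in $\mathbb R^{s_i}$, and $s_1=0$ means that the endpoint is free.

**Definition 2.1.** A pair $(x,u)\in W^1_\infty(\mathbb R_+,\mathbb R^n)\times L_\infty(\mathbb R_+,U)$ belongs to $\mathscr A_{adm}$ if it satisfies (2.2)–(2.5) and has finite cost.

A pair $(x_*,u_*)\in\mathscr A_{adm}$ is a *strong local minimizer* if, for some $\varepsilon>0$, it minimizes $J$ among the admissible pairs with $\|x-x_*\|_\infty\le\varepsilon$.

The pair $(x_*,u_*)$ belongs to $\mathscr A_{Lip}$ if for each compact $U_1\subset\mathbb R^m$ there is $\gamma>0$ such that $f,\varphi,h_0,h_1,g_j$ and their derivatives in $x$ are bounded and uniformly continuous on $\{t\ge0,\ \|x-x_*(t)\|\le\gamma,\ u\in U_1\}$.

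In [17] this tube includes $t=\infty$, so that the data also have limits. We assume limits only where we say so.

For $(x_*,u_*)\in\mathscr A_{adm}\cap\mathscr A_{Lip}$ we write

$$A(t)=\varphi_x(t,x_*(t),u_*(t)),\qquad g_j^*(t)=g_j(t,x_*(t)),\qquad G_j(t)=g_{jx}(t,x_*(t)),$$

$$\Delta\varphi(t,u)=\varphi(t,x_*(t),u)-\varphi(t,x_*(t),u_*(t)),$$

and we define $\Delta f$ likewise. The nonlinear remainder is measured by

$$R(t,r)=\max_{\|z\|\le r}\big\|\varphi(t,x_*(t)+z,u_*(t))-\varphi(t,x_*(t),u_*(t))-A(t)z\big\|.$$

As $r\to0$, we have $R(t,r)=o(r)$ uniformly in $t$.

The additional hypotheses of [17] are

$$\int_0^\infty\|\varphi(t,x_*(t),u_*(t))\|\,dt<\infty,\qquad\int_0^\infty\|A(t)\|\,dt<\infty,\tag{2.6}$$

and the existence, for each $\delta>0$, of a $T$ with

$$\int_T^\infty\big\|\varphi(t,x,u_*)-\varphi(t,x',u_*)-A(t)(x-x')\big\|\,dt\le\delta\|x-x'\|_\infty\tag{2.7}$$

for all $x,x'\in W^1_\infty$ within uniform distance $\gamma$ of $x_*$. We replace them by the choice of a weight.

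Let $Y$ solve $\dot Y=A(t)Y$, $Y(0)=I$. For a projection $P$ of $\mathbb R^n$, a positive function $w$ and a measurable function $r\ge0$, put

$$\Gamma(t,s)=\begin{cases}Y(t)PY^{-1}(s),&s\le t,\\-Y(t)(I-P)Y^{-1}(s),&s>t,\end{cases}\qquad[r]=\sup_{t\ge0}\frac1{w(t)}\int_0^\infty\|\Gamma(t,s)\|\,r(s)\,ds.$$

**Definition 2.2.** A bounded continuous function $w:\mathbb R_+\to(0,\infty)$, taken with a projection $P$ and one of the two types below, is an *admissible weight* if

$$\sup_{t\ge0}\frac{\|Y(t)P\|}{w(t)}<\infty,\qquad\big[R(\cdot,\varepsilon w(\cdot))\big]=o(\varepsilon)\quad(\varepsilon\to0^+).\tag{2.8}$$

* *Type I:* $w(t)\to0$, or the endpoint is free.
* *Type II:* $w\equiv1$, $\Gamma$ is bounded, $R(\cdot,\varepsilon)\in L_1$ for small $\varepsilon$, and $Y(t)P$ converges. Moreover, the limits $D=\lim_{t\to\infty}h_{1x}(t,x_*(t))$ and $\bar h(z)=\lim_{t\to\infty}h_1(t,x_*(t)+z)$ exist for small $z$.

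Admissible weights always exist. By Lemma 4.1, $e^{-\kappa t}$ is one for every $\kappa>\|A\|_\infty$. For type I, all terms below that contain $D$, $\bar h$ or $l_1$ are omitted.

**Definition 2.3.** A *variation* is a finite list $v=(\xi;\beta_1,u_1,\dots,\beta_d,u_d)$, $d\ge0$, where $u_i\in L_\infty(\mathbb R_+,U)$, $\beta_i\in L_\infty(\mathbb R_+,\mathbb R_+)$, $[\beta_iw]<\infty$, and $\xi$ is a solution of

$$\dot\xi=A(t)\xi+\sum_{i=1}^d\beta_i(t)\Delta\varphi(t,u_i(t))\qquad\text{with}\qquad\sup_{t\ge0}\frac{\|\xi(t)\|}{w(t)}<\infty.$$

For type II we also require that $\beta_i\in L_1$ and that $\xi(\infty)$ exists. The set of variations is $\mathscr V$. For $v\in\mathscr V$ let

$$\psi_j(v,t)=\frac{g_j^*(t)+\langle G_j(t),\xi(t)\rangle}{w(t)},\qquad\psi_j(v,\infty)=\limsup_{t\to\infty}\psi_j(v,t)\in[-\infty,\infty).$$

The Pontryagin function is $H(t,x,u,p,\lambda_0)=\langle p,\varphi(t,x,u)\rangle-\lambda_0\omega(t)f(t,x,u)$. We use the convention $0\cdot(-\infty)=0$.

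**Theorem 2.4.** *Let $(x_*,u_*)\in\mathscr A_{adm}\cap\mathscr A_{Lip}$ be a strong local minimizer of (2.1)–(2.5), and let $w$ be an admissible weight. Then there are $\lambda_0\ge0$, $l_0\in\mathbb R^{s_0}$, $l_1\in\mathbb R^{s_1}$ (type II only), numbers $\sigma_j\ge0$ and non-negative locally finite Borel measures $\mu_j$ on $\mathbb R_+$, not all zero, and a function $p$ with the following properties.*

*(a) Each $\mu_j$ is concentrated on $\{t:g_j^*(t)=0\}$, and*

$$p(t)=h_0'(x_*(0))^Tl_0-\int_0^tH_x\big(s,x_*(s),u_*(s),p(s),\lambda_0\big)\,ds+\sum_{j=1}^l\int_{[0,t)}G_j\,d\mu_j.\tag{2.9}$$

*(b) For almost every $t$,*

$$H\big(t,x_*(t),u_*(t),p(t),\lambda_0\big)=\max_{u\in U}H\big(t,x_*(t),u,p(t),\lambda_0\big).\tag{2.10}$$

*(c) For each $j$,*

$$\int_{\mathbb R_+}w\,d\mu_j<\infty,\qquad\sigma_j\limsup_{t\to\infty}\frac{g_j^*(t)}{w(t)}=0.\tag{2.11}$$

*For each $v\in\mathscr V$, the function $\langle p,\xi\rangle$ has a finite limit, and*

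$$\lim_{t\to\infty}\langle p(t),\xi(t)\rangle+\langle l_1,D\xi(\infty)\rangle+\sum_{j=1}^l\sigma_j\psi_j(v,\infty)\ge0.\tag{2.12}$$

*(d) We have $(\lambda_0,l_0,\mu_1,\dots,\mu_l)\ne0$ under the following Slater condition at infinity.*

> **(Q)** *Some $v\in\mathscr V$ satisfies $\psi_j(v,\infty)<0$ for all $j$. For type II, this variation also satisfies $D\xi(\infty)=0$, and the vectors $D\xi(\infty)$ of all variations fill $\mathbb R^{s_1}$.*

**Definition 2.5.** The process satisfies the *nondegenerate maximum principle* if (a) and (b) hold with $(\lambda_0,l_0,\mu_1,\dots,\mu_l)\ne0$.

This notion concerns only $t=\infty$. We do not address the degeneracy caused by an initial point on the boundary.

The weight $1$ gives back the theorem of [17].

**Corollary 2.6.** *Let the minimizer in Theorem 2.4 satisfy (2.6) and (2.7), and let $g_j,g_{jx},h_1,h_{1x}$ extend continuously to $t=\infty$. Then $w\equiv1$ is admissible of type II. With $\mu_j(\{\infty\})=\sigma_j$, the measures are finite on $\overline{\mathbb R}_+$ and concentrated where $g_j^*=0$, and*

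$$p(t)=-D^Tl_1+\int_t^\infty H_x\,ds-\sum_{j=1}^l\int_{[t,\infty]}G_j\,d\mu_j.$$

We turn to steady states. Assume that for some $\alpha\in(0,1]$, in a tube around $x_*$,

$$\|\varphi_x(t,x,u_*(t))-A(t)\|\le C\|x-x_*(t)\|^\alpha.\tag{2.13}$$

Assume further that there are a matrix $A_\infty$, whose largest Jordan block has size $k_0$, and vectors $G_j^\infty$ with

$$\int_0^\infty(1+t)^{k_0-1}\|A(t)-A_\infty\|\,dt<\infty,\qquad\lim_{t\to\infty}G_j(t)=G_j^\infty.\tag{2.14}$$

For $A_\infty=0$ this integral is the second one in (2.6). We call $b\in\mathbb R^n$ a *limit velocity* if some $u\in L_\infty(\mathbb R_+,U)$ satisfies

$$\int_0^\infty(1+t)^{k_0-1}\|\Delta\varphi(t,u(t))-b\|\,dt<\infty.$$

For example, let $\varphi,g_j$ be autonomous and $C^2$, and let the process converge exponentially to $(x_\infty,u_\infty)$. Then (2.13) and (2.14) hold, and every $\varphi(x_\infty,u)$ with $u\in U$ is a limit velocity.

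**Theorem 2.7.** *(a) Let a strong local minimizer in $\mathscr A_{Lip}$ satisfy (2.13) and (2.14). Suppose there are $\kappa>0$, $\zeta\in\mathbb R^n$, finitely many limit velocities $b_i$ and numbers $c_i\ge0$ with*

$$(A_\infty+\kappa I)\zeta+\sum_ic_ib_i=0,\qquad\langle G_j^\infty,\zeta\rangle<0\ \text{ whenever }\limsup_{t\to\infty}g_j^*(t)=0.\tag{2.15}$$

*Then $w(t)=e^{-\kappa t}$ is admissible and (Q) holds, so the nondegenerate maximum principle is satisfied. Moreover,*

$$\lim_{t\to\infty}\langle p(t),\xi(t)\rangle=-\sum_{j=1}^l\sigma_j\langle G_j^\infty,z\rangle\tag{2.16}$$

*for every solution of $\dot\xi=A(t)\xi$ with $e^{\kappa t}\xi(t)\to z$.*

*(b) Fix $n\ge2$, $l\ge1$, $A_\infty$ and $G_1^\infty,\dots,G_l^\infty$. The following statements are equivalent.*

1. *In every problem (2.1)–(2.5), every strong local minimizer in $\mathscr A_{Lip}$ that satisfies (2.13) and (2.14) with these limits satisfies the nondegenerate maximum principle.*
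2. *There are $\kappa>0$ and $\zeta\in\mathbb R^n$ with $A_\infty\zeta=-\kappa\zeta$ and $\langle G_j^\infty,\zeta\rangle<0$ for all $j$.*

Condition (2.15) allows state constraints of any order. Let $l=1$, and let $b$ be a limit velocity for which the first nonzero number $\langle G_1^\infty,A_\infty^kb\rangle$, $k\ge0$, has the sign $(-1)^k$. The Neumann series shows that $\zeta=-(A_\infty+\kappa I)^{-1}b$ satisfies (2.15) for large $\kappa$.

Statement 2 involves no controllability. By the Perron–Frobenius theorem, it holds for the constraints $x\ge0$ whenever $A_\infty$ is Hurwitz and irreducible with non-negative off-diagonal entries. It fails for a stable focus in the plane.

The following example shows that the conclusion of [17] has to be modified once summability is dropped.

**Example 2.8.** For $\varrho,\kappa,x_0>0$, consider the consumption of a decaying stock:

$$\int_0^\infty2e^{-\varrho t}\sqrt{|u|}\,dt\to\sup,\qquad\dot x=-\kappa x-u,\quad x(0)=x_0,\quad x\ge0,\quad u\ge0.$$

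Theorem 2.7(a) applies with $\zeta=1$ and gives

$$e^{-\kappa t}p(t)=\sigma+\int_{[t,\infty)}e^{-\kappa s}\,d\mu(s),\qquad\sigma\liminf_{t\to\infty}e^{\kappa t}x_*(t)=0.$$

If $\lambda_0=0$, then $p(0)>0$, and $u_*=0$ as long as $x_*>0$. Hence $x_*=x_0e^{-\kappa t}$, $\mu=0$ and $\sigma>0$, a contradiction.

So we may take $\lambda_0=1$, and (2.10) gives $u_*=e^{-2\varrho t}/p^2>0$. Therefore $x_*$ never vanishes, $\mu=0$, and $p=\sigma e^{\kappa t}$ with $\sigma>0$. The slackness condition leaves the single candidate

$$x_*(t)=x_0e^{-2(\varrho+\kappa)t},\qquad u_*(t)=(2\varrho+\kappa)x_*(t).$$

It is optimal by the Cauchy–Schwarz inequality, since admissible controls satisfy $\int_0^\infty e^{\kappa t}u\,dt\le x_0$. Every nonzero adjoint along this process is unbounded, and the conclusion of Corollary 2.6 admits only zero multipliers.

## 3 The Proof of the Maximum Principle

### 3.1 Needle Variations

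Fix integers $k\ge0$, $N\ge1$ and $1\le i\le d$, and a measurable function $a:[k,k+1]\to[0,1/d]$. Divide $[k,k+1)$ into $N$ equal cells. In the cell $[t_0,t_0+1/N)$, take the half-open interval with left end $t_0+(i-1)/(dN)$ and length $\int_{t_0}^{t_0+1/N}a\,dt$. Let $M_i^N(a)$ be the union of these intervals. Sets with different indices $i$ are disjoint.

**Lemma 3.1.** *Let $\mathscr Y$ be a compact set of vector-valued functions in $L_1([k,k+1])$. Then*

$$\int_t^{k+1}\big(\chi_{M_i^N(a)}-a\big)y\,ds\to0\qquad(N\to\infty),$$

*uniformly in $a$, $i$, $t\in[k,k+1]$ and $y\in\mathscr Y$.*

**Proof.** The function $\chi_{M_i^N(a)}-a$ is bounded by $1$ in modulus and has mean zero on each cell. For continuous $y$, the norm of the integral is therefore at most $\|y\|_\infty/N$ plus the largest oscillation of $y$ on a cell. Replacing $y$ by $y'$ changes the integral by at most $\|y-y'\|_{L_1}$. Finally, $\mathscr Y$ is covered by finitely many arbitrarily small balls with continuous centres. ∎

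### 3.2 From Variations to Admissible Processes

We add variations by adding the functions $\xi$ and joining the lists. Multiplication by $c\ge0$ acts on $\xi$ and the $\beta_i$. The maps

$$J'(v)=\int_0^\infty\omega\Big(\langle f_x(t,x_*,u_*),\xi\rangle+\sum_i\beta_i\Delta f(t,u_i)\Big)dt,\qquad E(v)=\big(h_0'(x_*(0))\xi(0),\,D\xi(\infty)\big)\in\mathbb R^{\bar s}$$

are additive and positively homogeneous. Here $\bar s=s_0$ for type I and $\bar s=s_0+s_1$ for type II.

**Lemma 3.2.** *Under the assumptions of Theorem 2.4, let $E(\mathscr V)=\mathbb R^{\bar s}$. Then no $v_0\in\mathscr V$ satisfies*

$$E(v_0)=0,\qquad J'(v_0)<0,\qquad\sup_{t\ge0}\psi_j(v_0,t)<0\quad(j=1,\dots,l).$$

**Proof.** Suppose that $v_0$ exists. We construct admissible processes of smaller cost arbitrarily close to $x_*$.

*Step 1: a family of variations.* Choose $v_k^\pm$ with $E(v_k^\pm)=\pm e_k$, where the $e_k$ form the standard basis of $\mathbb R^{\bar s}$. Put

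$$v(\theta)=v_0+\sum_k(\theta_k^+v_k^++\theta_k^-v_k^-),\qquad\theta_k^\pm=\max\{\pm\theta_k,0\}.$$

On a small closed ball $\Theta$ about $0$, of radius at most $1$, there is $c>0$ with

$$E(v(\theta))=\theta,\qquad J'(v(\theta))\le-c,\qquad\psi_j(v(\theta),t)\le-c\quad(t\ge0).\tag{3.1}$$

Write $v(\theta)=(\xi_\theta;\beta_1^\theta,u_1,\dots,\beta_d^\theta,u_d)$, where we may assume $d\ge1$. Then $\beta_i^\theta=a_i(\theta)\beta_i$ with continuous $a_i:\Theta\to[0,1]$ and fixed $\beta_i,u_i$. Choose $c_1$ with $\|\xi_\theta\|+w\le c_1w$ for all $\theta\in\Theta$.

Let $\gamma$ correspond to a compact set containing the values of $u_*,u_1,\dots,u_d$. Take $\varepsilon\in(0,1]$ so small that $\varepsilon\beta_i\le1/d$ and $\varepsilon c_1\|w\|_\infty\le\gamma$. Given integers $N_0,N_1,\dots$, let $M_i(\theta)\subset\mathbb R_+$ coincide on $[k,k+1)$ with $M_i^{N_k}(\varepsilon\beta_i^\theta)$. Define $u_\theta=u_i$ on $M_i(\theta)$ and $u_\theta=u_*$ elsewhere.

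*Step 2: the error terms.* For $\theta\in\Theta$ and continuous $\eta$ with $\|\eta(t)\|\le w(t)$, set

$$x=x_*+\varepsilon(\xi_\theta+\eta).$$

Let $F_i(t,x)=\varphi(t,x,u_i(t))-\varphi(t,x,u_*(t))$, and let $F_i^0$ be the same difference for $f$. Then

$$\varphi(t,x,u_\theta)=\dot x_*+\varepsilon\dot\xi_\theta+\varepsilon A\eta+q_1+q_2,\tag{3.2}$$

where

$$q_1=\varphi(t,x,u_*)-\varphi(t,x_*,u_*)-A(x-x_*)+\varepsilon\sum_i\beta_i^\theta\big(F_i(t,x)-F_i(t,x_*)\big),$$

$$q_2=\sum_i\big(\chi_{M_i(\theta)}-\varepsilon\beta_i^\theta\big)F_i(t,x).$$

Since $F_i$ is uniformly Lipschitz in $x$, condition (2.8) and Definition 2.3 give

$$\|q_1\|\le r_\varepsilon:=R(\cdot,c_1\varepsilon w)+C\varepsilon^2\sum_i\beta_iw,\qquad[r_\varepsilon]=o(\varepsilon).\tag{3.3}$$

Also $\|q_1+q_2\|\le c_2$, with $c_2$ independent of $\theta$, $\eta$ and the $N_k$.

Let $\mathscr K$ be the set of functions $\eta$ with $\|\eta(t)\|\le w(t)$ and Lipschitz constant at most $\|A\|_\infty\|w\|_\infty+c_2/\varepsilon$. It is convex, and it is compact for locally uniform convergence. It does not depend on the $N_k$.

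As $(\theta,\eta)$ ranges over $\Theta\times\mathscr K$, the functions $Y^{-1}F_i(\cdot,x)$ and $\omega F_i^0(\cdot,x)$ form compact subsets of $L_1([k,k+1])$. By Lemma 3.1 we can fix $N_k$ so that, for all $(\theta,\eta)$ and all $t\in[k,k+1]$,

$$\Big\|\int_t^{k+1}Y^{-1}q_2\,ds\Big\|\le\frac{\varepsilon^2}{2^{k+1}}\min_{0\le s\le k+1}\frac{w(s)}{\|Y(s)\|},\tag{3.4}$$

$$\Big|\int_k^{k+1}\omega\sum_i\big(\chi_{M_i(\theta)}-\varepsilon\beta_i^\theta\big)F_i^0(s,x)\,ds\Big|\le\frac{\varepsilon^2}{2^{k+1}}.\tag{3.5}$$

*Step 3: the fixed point.* Define

$$\tilde\eta(t)=\frac1\varepsilon\int_0^\infty\Gamma(t,s)q_1(s)\,ds-\frac1\varepsilon Y(t)\int_t^\infty Y^{-1}(s)q_2(s)\,ds.$$

The second integral is improper. By (3.4) it converges uniformly in $(\theta,\eta)$, and the second term has norm at most $\varepsilon2^{-\lfloor t\rfloor}w(t)$. Hence

$$\dot{\tilde\eta}=A\tilde\eta+\frac{q_1+q_2}{\varepsilon},\qquad\|\tilde\eta(t)\|\le\delta(\varepsilon)w(t),\qquad\delta(\varepsilon):=\frac{[r_\varepsilon]}\varepsilon+\varepsilon\to0.\tag{3.6}$$

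In particular, $\tilde\eta\in\mathscr K$ for small $\varepsilon$.

Along a convergent sequence of pairs $(\theta,\eta)$, the functions $q_1$ converge pointwise under the majorant $r_\varepsilon$. The functions $\chi_{M_i(\theta)}$, and hence $q_2$, converge in $L_1$ on bounded intervals. So $\tilde\eta$ converges pointwise, and locally uniformly by equicontinuity. Thus $(\theta,\eta)\mapsto\tilde\eta$ is continuous.

For type II, $r_\varepsilon$ is summable and $\Gamma$ is bounded. Dominated convergence shows that

$$\tilde\eta(\infty)=\frac1\varepsilon\int_0^\infty\lim_{t\to\infty}\Gamma(t,s)\,q_1(s)\,ds$$

exists and depends continuously on $(\theta,\eta)$. By Definition 2.1, $\bar h$ is Lipschitz and $\bar h(z)=Dz+o(\|z\|)$.

Now put

$$\tilde\theta=\theta-\frac1\varepsilon\Big(h_0\big(x_*(0)+\varepsilon(\xi_\theta+\tilde\eta)(0)\big),\ \bar h\big(\varepsilon(\xi_\theta+\tilde\eta)(\infty)\big)\Big).$$

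By (3.1) and (3.6), $\tilde\theta\to0$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, the map $(\theta,\eta)\mapsto(\tilde\theta,\tilde\eta)$ is therefore a continuous map of $\Theta\times\mathscr K$ into itself. The Schauder–Tychonoff theorem provides a fixed point.

*Step 4: admissibility and cost.* At the fixed point, (3.2) and (3.6) give $\dot x=\varphi(t,x,u_\theta)$. Thus $x\in W^1_\infty$, and $\|x-x_*\|_\infty=O(\varepsilon)$.

The equation $\tilde\theta=\theta$ gives $h_0(x(0))=0$ and, for type II, the condition at infinity. For type I that condition is either absent or follows from $x(t)-x_*(t)\to0$.

Since $g_j^*\le\varepsilon g_j^*$, relations (3.1) and (3.6) give, uniformly in $t$,

$$g_j(t,x(t))\le g_j^*(t)+\varepsilon\langle G_j(t),\xi_\theta(t)\rangle+o(\varepsilon)w(t)\le\big(-c\varepsilon+o(\varepsilon)\big)w(t).$$

So the process is admissible for small $\varepsilon$. Finally, by (3.5),

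$$\begin{aligned}J(x,u_\theta)-J(x_*,u_*)&=\int_0^\infty\omega\Big(f(t,x,u_*)-f(t,x_*,u_*)+\varepsilon\sum_i\beta_i^\theta F_i^0(t,x)\Big)dt+O(\varepsilon^2)\\&=\varepsilon J'(v(\theta))+o(\varepsilon)<0.\end{aligned}$$

This contradicts strong local minimality. ∎

### 3.3 Convex Analysis

**Lemma 3.3.** *There are $\lambda_0\ge0$, $\ell=(l_0,l_1)\in\mathbb R^{\bar s}$ and finite non-negative Borel measures $\nu_j$ on $\overline{\mathbb R}_+$, not all zero, such that*

$$\lambda_0J'(v)+\langle\ell,E(v)\rangle+\sum_j\int_{\overline{\mathbb R}_+}\psi_j(v,t)\,d\nu_j(t)\ge0\qquad(v\in\mathscr V).\tag{3.7}$$

**Proof.** If the convex cone $E(\mathscr V)$ differs from $\mathbb R^{\bar s}$, it lies in a half-space. Then (3.7) holds with some $\ell\ne0$ and with $\lambda_0=0$, $\nu_j=0$.

Otherwise, let $\mathscr C$ be the set of all $(a,e,b_1,\dots,b_l)\in\mathbb R\times\mathbb R^{\bar s}\times C(\overline{\mathbb R}_+)^l$ for which some $v\in\mathscr V$ satisfies

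$$a>J'(v),\qquad e=E(v),\qquad\inf_{t\ge0}\big(b_j(t)-\psi_j(v,t)\big)>0\quad(j=1,\dots,l).$$

This set is convex, and $0\notin\mathscr C$ by Lemma 3.2. For $\|e\|\le1$, the values of $J'$ and $\psi_j$ at the variations $\sum_k(e_k^+v_k^++e_k^-v_k^-)$ have a common upper bound; here $e_k^\pm$ are the positive and negative parts of the coordinates of $e$. Hence $\mathscr C$ has interior points.

The separation theorem and the Riesz representation theorem give $(\lambda_0,\ell,\nu)\ne0$ with

$$\lambda_0a+\langle\ell,e\rangle+\sum_j\int b_j\,d\nu_j\ge0\quad\text{on }\mathscr C.$$

Increasing $a$ or $b_j$ preserves membership in $\mathscr C$, so $\lambda_0\ge0$ and $\nu_j\ge0$.

Each $\psi_j(v,\cdot)$ is bounded above and upper semicontinuous on $\overline{\mathbb R}_+$. It is therefore the pointwise limit of a decreasing sequence of continuous functions $b_{jk}$. Insert $a=J'(v)+1/k$ and $b_j=b_{jk}+1/k$. Monotone convergence yields (3.7). ∎

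### 3.4 Completion of the Proof

Put $\sigma_j=\nu_j(\{\infty\})$, and $d\mu_j=w^{-1}d\nu_j$ on $\mathbb R_+$. Since $\psi_j(0,\cdot)\le0$, inequality (3.7) for $v=0$ shows that $\psi_j(0,\cdot)=0$ almost everywhere for $\nu_j$. This proves the support condition and (2.11).

Define $p$ by

$$Y^T(t)p(t)=h_0'(x_*(0))^Tl_0+\lambda_0\int_0^t\omega Y^Tf_x\,ds+\sum_j\int_{[0,t)}Y^TG_j\,d\mu_j.$$

This function solves (2.9), so (a) holds.

For $v\in\mathscr V$ and $T\le\infty$ set

$$L_T(v)=\langle l_0,h_0'(x_*(0))\xi(0)\rangle+\lambda_0\int_0^T\omega\Big(\langle f_x,\xi\rangle+\sum_i\beta_i\Delta f(t,u_i)\Big)dt+\sum_j\int_{[0,T)}\langle G_j,\xi\rangle\,d\mu_j,$$

$$S(v)=\langle l_1,D\xi(\infty)\rangle+\sum_j\sigma_j\psi_j(v,\infty).$$

By (2.11), the integrals converge absolutely and $S(v)$ is finite. Inequality (3.7) becomes

$$L_\infty(v)+S(v)\ge0.\tag{3.8}$$

Let $\Delta H(t,u)=\langle p(t),\Delta\varphi(t,u)\rangle-\lambda_0\omega(t)\Delta f(t,u)$. For finite $T$, integration by parts gives

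$$\langle p(T),\xi(T)\rangle=L_T(v)+\int_0^T\sum_i\beta_i\,\Delta H(t,u_i)\,dt.\tag{3.9}$$

*Proof of (b).* Take $u\in U$ and a bounded measurable set $M$. Put $u_1\equiv u$, $\beta_1=\chi_M$ and

$$\xi(t)=-Y(t)\int_t^\infty\chi_M(s)Y^{-1}(s)\Delta\varphi(s,u)\,ds.$$

The first condition in (2.8) gives $[\chi_Mw]<\infty$, so this is a variation. Since $\xi$ vanishes for large $t$, we have $S(v)=0$. Now (3.8) and (3.9) give $\int_M\Delta H(t,u)\,dt\le0$. Hence $\Delta H(t,u)\le0$ almost everywhere. Using a countable dense subset of $U$ and continuity in $u$, we obtain (2.10).

*Proof of (c).* Given $v$ and $T$, form a variation $v^T$ as follows. Replace $\beta_i$ by $\beta_i\chi_{[T,\infty)}$, keep $\xi$ on $[T,\infty)$, and continue it to $[0,T]$ by the homogeneous equation. Then $S(v^T)=S(v)$, and (3.9) gives $L_T(v^T)=\langle p(T),\xi(T)\rangle$. Thus (3.8) for $v^T$ reads

$$\langle p(T),\xi(T)\rangle+L_\infty(v)-L_T(v)+S(v)\ge0.$$

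It follows that $\liminf_{T\to\infty}\langle p(T),\xi(T)\rangle\ge-S(v)$. By (3.9) and (b), $\langle p,\xi\rangle$ is the sum of a convergent function and a non-increasing one. So its limit exists, is finite, and satisfies (2.12).

*Proof of (d).* Suppose that $\lambda_0$, $l_0$ and all $\mu_j$ vanish. Then (3.8) says that $S\ge0$ on $\mathscr V$. The variation in (Q) forces $\sigma_j=0$ for all $j$. For type II, the surjectivity in (Q) then forces $l_1=0$. This contradicts Lemma 3.3, and Theorem 2.4 is proved. ∎

## 4 Admissible Weights and Transversality Conditions

Let $\Lambda(y)=\limsup_{t\to\infty}t^{-1}\ln\|y(t)\|$. The system $\dot\xi=A(t)\xi$ is *regular* if it has a fundamental system $y_1,\dots,y_n$ whose dual basis $z_1,\dots,z_n$ satisfies $\Lambda(y_i)+\Lambda(z_i)=0$ for all $i$.

For bounded coefficients, this is equivalent to Lyapunov's condition that the sum of the exponents equals the mean value of the trace [1, 4]. Constant and periodic systems are regular. So are summable perturbations of constant systems, because such perturbations change neither the exponents [7, Chapter IV] nor the mean trace.

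**Lemma 4.1.** *Let $(x_*,u_*)\in\mathscr A_{adm}\cap\mathscr A_{Lip}$. The following are admissible weights of type I.*

*(a) The function $w(t)=e^{-\kappa t}$, for every $\kappa>\|A\|_\infty$.*

*(b) Every continuous $w>0$ that tends to zero, provided $x\mapsto\varphi(t,x,u_*(t))$ is affine. For a free endpoint it suffices that $w$ is bounded.*

*(c) Every continuous $w>0$ with $t^{-1}\ln w(t)\to-\kappa<0$, provided (2.13) holds and the system is regular. In this case $[w^{1+\alpha}]<\infty$.*

**Proof.** (a) Take $P=0$. Then $\|\Gamma(t,s)\|\le e^{\|A\|_\infty(s-t)}$ for $s>t$, so $[w]\le(\kappa-\|A\|_\infty)^{-1}$. Since $R(t,\varepsilon w(t))\le o(\varepsilon)w(t)$ uniformly in $t$, condition (2.8) follows.

(b) Take $P=0$ and note that $R=0$.

(c) Let $P$ be the sum of the matrices $y_i(0)z_i(0)^T$ with $\Lambda(y_i)<-\kappa$. The first condition in (2.8) is clear. The integral $\int_0^\infty\|\Gamma(t,s)\|w^{1+\alpha}(s)\,ds$ is bounded by the sum of the terms

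$$\|y_i(t)\|\int_0^t\|z_i\|w^{1+\alpha}ds\quad(\Lambda(y_i)<-\kappa),\qquad\|y_i(t)\|\int_t^\infty\|z_i\|w^{1+\alpha}ds\quad(\Lambda(y_i)\ge-\kappa).$$

The integrands have exponent $-\Lambda(y_i)-(1+\alpha)\kappa$, which is negative in the second group. So the terms have exponents at most $\max\{\Lambda(y_i),-(1+\alpha)\kappa\}$ and $-(1+\alpha)\kappa$, respectively. Both numbers are less than $-\kappa$, and hence $[w^{1+\alpha}]<\infty$. By (2.13), $[R(\cdot,\varepsilon w)]=O(\varepsilon^{1+\alpha})$. ∎

**Proof of Corollary 2.6.** Take $P=I$. By (2.6), $x_*$ converges and $Y$ has an invertible limit. So $\Gamma$ is bounded, and $D$ and $\bar h$ exist.

Apply (2.7) with $x'=x_*$ and $x=x_*+z$, where $z$ is Lipschitz and $\|z\|_\infty\le\varepsilon\le\gamma$. The integral is at most $\delta\varepsilon$. By mollification and Fatou's lemma, this bound extends to all measurable $z$ with $\|z\|_\infty\le\varepsilon$. Choosing a measurable maximizer in the definition of $R$, we get $\int_T^\infty R(t,\varepsilon)\,dt\le\delta\varepsilon$. The integral over $[0,T]$ is $o(\varepsilon)$. Thus $w\equiv1$ is admissible of type II.

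The measures are finite by (2.11), so the formula for $Y^Tp$ in Section 3.4 shows that $p(\infty)$ exists. Apply (2.12) to $\xi(t)=Y(t)Y^{-1}(\infty)z$ for all $z\in\mathbb R^n$. This gives

$$p(\infty)=-D^Tl_1-\sum_j\sigma_jG_j(\infty).$$

Together with (2.9) and (2.11), this is the assertion. ∎

**Proof of Theorem 2.7(a).** By (2.14) the system is regular. Lemma 4.1(c) shows that $w=e^{-\kappa t}$ is admissible and that $[w^2]<\infty$.

Let $u_i$ be a control belonging to $b_i$, and put

$$K=A_\infty+\kappa I,\qquad B(t)=A(t)-A_\infty,\qquad q(t)=B(t)\zeta+\sum_ic_i\big(\Delta\varphi(t,u_i(t))-b_i\big).$$

Let $\Pi$ be the spectral projection of $K$ for the open left half-plane. On the continuous functions on $[T,\infty)$ that vanish at infinity, consider the map

$$y\mapsto\int_T^te^{K(t-s)}\Pi\,(By+q)\,ds-\int_t^\infty e^{K(t-s)}(I-\Pi)(By+q)\,ds.$$

The first kernel is bounded by $Ce^{-a(t-s)}$ for some $a>0$, and the second by $C(1+s)^{k_0-1}$. Both $B$ and $q$ are summable against $(1+s)^{k_0-1}$. Hence the map preserves the space, and it is a contraction for large $T$.

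Its fixed point extends to a solution of $\dot y=(K+B)y+q$ on $\mathbb R_+$ with $y(t)\to0$. By (2.15), the functions

$$\xi(t)=e^{-\kappa t}\big(\zeta+y(t)\big),\qquad\beta_i(t)=c_ie^{-\kappa t}$$

and the controls $u_i$ form a variation $v$. If $\limsup g_j^*=0$, then $\psi_j(v,\infty)\le\langle G_j^\infty,\zeta\rangle<0$. Otherwise $\psi_j(v,\infty)=-\infty$. So (Q) holds.

Finally, (2.16) follows from (2.11) and from (2.12) applied to the two homogeneous solutions $\pm\xi$ in its statement. ∎

## 5 Sharpness of the Slater Condition

Given functions $A$ and $G_j$, call a nonzero solution of $\dot\xi=A(t)\xi$ *interior* if

$$\limsup_{t\to\infty}\frac{\langle G_j(t),\xi(t)\rangle}{\|\xi(t)\|}<0,\qquad j=1,\dots,l.$$

**Theorem 5.1.** *Let $n\ge2$ and $l\ge1$. Let $A,G_1,\dots,G_l$ be bounded and uniformly continuous on $\mathbb R_+$, and let $D$ be an $s_1\times n$ matrix. Suppose that no bounded solution with $D\xi(t)\to0$ is interior.*

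*Then there is a problem (2.1)–(2.5) with $h_0(x)=x$, $h_1(t,x)=Dx$ and*

$$\varphi(t,x,0)=A(t)x,\qquad g_j(t,0)\to0,\qquad g_{jx}(t,0)-G_j(t)\to0,$$

*for which $(x_*,u_*)=(0,0)$ is a global minimizer in $\mathscr A_{Lip}$ and violates the nondegenerate maximum principle.*

**Proof.** *Step 1: construction.* Let $\mathscr S$ be the space of bounded solutions with $D\xi(t)\to0$. By the hypothesis and the compactness of the unit sphere of $\mathscr S$, there are times $t_1<t_2<\dots$, with $t_i\ge i$, such that

$$\max_{t\in[t_i,t_{i+1}]}\max_j\frac{\langle G_j(t),\xi(t)\rangle}{\|\xi(t)\|}>-\frac1i\qquad\text{for all }\xi\in\mathscr S\setminus\{0\}.\tag{5.1}$$

Choose a continuous function $\delta>0$ with $\delta(t)\to0$ and $\delta\ge3/i$ on $[t_i,t_{i+1}]$.

Let $n_0$ be a unit vector and $z_0=0$. For $k\ge1$, choose $z_k$ with $\|z_k\|\le1/k$ such that $Y^T(k)(G_1(k)+z_k)\notin\mathbb Rn_{k-1}$. This is possible because $n\ge2$. Let $n_k$ be the unit vector in the direction of $Y^T(k)(G_1(k)+z_k)$, and let $\Pi_k$ be the orthogonal projection onto $n_k^\perp$. Let $z(\cdot)$ interpolate the $z_k$ linearly. Put

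$$a_k=\exp(-3^k),\qquad\vartheta(t)=2\sin^2\pi t,\qquad\rho(t)=e^{-(\|A\|_\infty+1)t}.$$

Let $U$ be the closed unit ball of $\mathbb R^n$, $\omega(t)=e^{-t}$ and $f=\langle n_0,u\rangle$. Define

$$\varphi(t,x,u)=A(t)x+a_k\vartheta(t)Y(t)\big(\Pi_ku-\|u\|^2n_k\big),\qquad t\in[k,k+1],$$

$$g_j(t,x)=\langle G_j(t)+z(t),x\rangle+\delta(t)\Big(\sqrt{\|x\|^2+\rho(t)^2}-\rho(t)\Big)-\rho(t)\tau_j(t).$$

Here $\tau_1(t)=\operatorname{dist}(t,\{1,2,\dots\})$, and $\tau_j\equiv1$ for $j\ge2$.

The terms added to $A(t)x$ and $\langle G_j(t),x\rangle$, and their $x$-derivatives, are continuous. They tend to zero as $t\to\infty$, uniformly for bounded $(x,u)$. Hence $(0,0)\in\mathscr A_{adm}\cap\mathscr A_{Lip}$, and the data have the stated properties.

*Step 2: every admissible process satisfies $Y^{-1}x\to0$.* Let $(x,u)$ be admissible and put $y=Y^{-1}x$. Then

$$\dot y=a_k\vartheta\big(\Pi_ku-\|u\|^2n_k\big)\ \text{ on }[k,k+1],\qquad y(0)=0.\tag{5.2}$$

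It follows that $\|y\|\le2\sum_ka_k<1$, that $y(\infty)$ exists, and that $\|y(t)-y(\infty)\|\le4a_{\lfloor t\rfloor}$.

The solution $\xi=Yy(\infty)$ therefore satisfies $\|x-\xi\|=O(\rho)$, and so it belongs to $\mathscr S$. The state constraints give

$$\langle G_j,\xi\rangle\le\big(\|z\|-\delta\big)\|\xi\|+O(\rho).$$

If $\xi\ne0$, then $\rho/\|\xi\|=O(e^{-t})$. On $[t_i,t_{i+1}]$ we would get $\langle G_j,\xi\rangle/\|\xi\|\le-2/i+O(e^{-i})$ for all $j$. For large $i$ this contradicts (5.1). Thus $y(\infty)=0$, and $\|y(N)\|\le4a_N$ for every integer $N$.

*Step 3: the only admissible process is $(0,0)$.* The constraint $g_1(k,x(k))\le0$ gives $\langle n_k,y(k)\rangle\le0$ for $k\ge1$. The same holds for $k=0$, since $y(0)=0$. By (5.2),

$$a_k\int_k^{k+1}\vartheta\|u\|^2dt\le-\langle n_k,y(k+1)\rangle\le\|y(k+1)\|.\tag{5.3}$$

The Cauchy–Schwarz inequality now yields

$$\|y(k)\|\le\|y(k+1)\|+2a_k\int_k^{k+1}\vartheta\|u\|\,dt\le3\|y(k+1)\|^{1/2}.$$

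Iterating, we obtain $\|y(k)\|\le9\,(4a_N)^{2^{k-N}}$ for $N>k$. Since $a_N=\exp(-3^N)$, the right-hand side tends to zero as $N\to\infty$. Hence $y(k)=0$ for all $k$, and (5.3) gives $u=0$ and $x=0$. In particular, $(0,0)$ is a global minimizer.

*Step 4: all multipliers vanish.* Suppose that (a) and (b) of Theorem 2.4 hold. Then $\mu_j=0$ for $j\ge2$, and $\mu_1$ is concentrated on the positive integers. So $Y^Tp$ equals a constant $q_k$ on $(k,k+1]$, with

$$q_0=l_0,\qquad q_k-q_{k-1}=\mu_1(\{k\})\,Y^T(k)\big(G_1(k)+z_k\big)\in\mathbb Rn_k.$$

The maximum in (2.10) is attained at the interior point $u=0$. Therefore

$$a_k\vartheta(t)\Pi_kq_k=\lambda_0e^{-t}n_0\qquad\text{for almost all }t\in[k,k+1].$$

For $k=0$, the scalar product with $n_0$ gives $\lambda_0=0$. Hence $q_k\in\mathbb Rn_k$ for all $k$, and

$$q_{k-1}\in\mathbb Rn_{k-1}\cap\mathbb Rn_k=\{0\}\qquad(k\ge1).$$

Thus $l_0=0$ and $\mu_1=0$. ∎

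**Proof of Theorem 2.7(b).** Statement 2 implies statement 1 by part (a).

Conversely, assume statement 1. For constant data $A_\infty$, $G_j^\infty$, the problem of Theorem 5.1 would satisfy (2.13) and (2.14). Taking $D=I$, we conclude that $\dot\xi=A_\infty\xi$ has an interior solution that tends to zero. By the Jordan form,

$$\xi(t)=t^ke^{-\kappa t}\big(q(t)+o(1)\big)$$

with $k\ge0$, $\kappa>0$ and a nonzero real trigonometric polynomial $q$, whose frequencies may be incommensurable. The constant term $\zeta$ of $q$ satisfies $A_\infty\zeta=-\kappa\zeta$.

Since $\xi$ is interior, there is $c>0$ with $\langle G_j^\infty,q(t)\rangle\le-c\|q(t)\|+o(1)$ for all $j$. The mean value of $\|q\|$ is positive. Taking mean values gives $\langle G_j^\infty,\zeta\rangle<0$ for all $j$. ∎

For dynamics that are affine in the state, no convergence is needed.

**Corollary 5.2.** *Let $n\ge2$ and $l\ge1$, and let $A,G_j$ be bounded and uniformly continuous. Consider all problems with a fixed (respectively free) endpoint at infinity. In these problems, consider all strong local minimizers in $\mathscr A_{Lip}$ for which $\varphi(t,\cdot,u_*(t))$ is affine with matrix $A(t)$ and $g_{jx}(t,x_*(t))-G_j(t)\to0$.*

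*They all satisfy the nondegenerate maximum principle if and only if there is an interior solution that tends to zero (respectively is bounded).*

**Proof.** If $\xi$ is such a solution, then $w=\|\xi\|$ is admissible by Lemma 4.1(b), and $\xi$ is a variation satisfying (Q). The converse is Theorem 5.1 with $D=I$, respectively $s_1=0$. ∎

**Remark 5.3.** For $A=0$ and constant $G_j$, the problem in Theorem 5.1 satisfies all hypotheses of [17]. So the degeneracy of that theorem cannot in general be removed by another choice of multipliers, even if measures of infinite total mass are allowed.

## 6 Conclusions

For bounded processes and uniformly $C^1$ data, the summability hypotheses of [17] are one way of making the weight $1$ admissible. Other weights are always available, and each gives a maximum principle with slackness and transversality conditions at infinity. Under (Q), this maximum principle is nondegenerate at infinity.

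In the two classes of Theorem 2.7(b) and Corollary 5.2, we determined exactly which Jacobians and constraint gradients guarantee nondegeneracy. The counterexamples depend on time, and their control action fades. We have not shown that (2.15) is necessary when nonzero limit velocities are prescribed, nor that the eigenvector criterion is necessary among autonomous problems.
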